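\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage[numbers]{natbib}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\TV}[1]{\left\| #1 \right\|}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\title{De Finetti Theorems for Finite-Rank\\ and Absolutely Regular Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cut a stretch of a random sequence into pieces and hand them over without their order. Exchangeability says that the order of two pieces cannot be guessed. We show that, for a stationary process, the \emph{parity} of the order of $2r$ pieces cannot be guessed exactly when the process is a mixture of ergodic processes of rank at most $r$, the linear relaxation of hidden Markov models with $r$ states. De Finetti's theorem is the case $r=1$, and $r=2$ characterizes mixtures of two-state hidden Markov models. Every other satisfiable linear identity among block shuffles is equivalent to one of these. Without stationarity, the representation still holds from a random time onward. On a countable alphabet, the advantage in guessing the parity tends to zero with the number of pieces exactly when the ergodic components are absolutely regular ($\beta$-mixing) up to a period. As an application, any one of these symmetries makes every VC class learnable for next-step prediction at a distribution-free rate, with no mixing assumption.
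\end{abstract}

\section{Introduction}

De Finetti's theorem trades a statement about a hidden parameter for a statement about observables: a sequence is a mixture of IID processes precisely when its law is unchanged by permutations \cite{Kallenberg}. Shalizi and Kontorovich \cite{SK} argued that such decompositions are the right setting for learning from dependent data, since a learner only ever meets one component of a mixture. They closed by asking how to recognize the mixtures of other kinds of ergodic process. The classical answers, such as that of Diaconis and Freedman for Markov chains \cite{DF}, rest on a sufficient statistic, and require strings with the same statistic to be equally probable \cite{Dynkin,Lauritzen}. Hidden Markov models (HMMs) and absolutely regular processes have no comparable statistic. Our aim is to show that their mixtures have symmetries all the same, once a symmetry is allowed to equate one \emph{sum} of probabilities with another.

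The symmetries come from the polynomial identities of matrices. The closest earlier work we know is that of Navascu\'es and V\'ertesi \cite{NV}, who observe, crediting Werner, that these identities annihilate the matrix product states of quantum spin chains. Their observation is the easy direction of our first theorem. They leave open whether the resulting tests are complete in their setting. (In probability, \cite{Dharmadhikari,PF} determine which exchangeable or partially exchangeable sequences are HMMs, and \cite{Hamdan} studies laws whose null sets are preserved by permutations. For mixtures of absolutely regular processes, \cite{SK} propose a criterion based on conditioning on a long past, rather than on a symmetry.)

\paragraph{Main results}
We define a hierarchy of symmetries, $r$-exchangeability, whose first level is exchangeability (Definition \ref{def:shuffle}). A stationary process is $r$-exchangeable if and only if it is a mixture of ergodic processes of rank at most $r$, and shuffle identities single out no other classes of stationary processes (Theorem \ref{thm:rank}). A non-stationary process with the symmetry eventually coincides with a mixture of processes of rank at most $r$ (Theorem \ref{thm:nonstat}). On countable alphabets, the limit of the hierarchy characterizes mixtures of absolutely regular processes, up to a period (Theorem \ref{thm:mar}). Finally, the symmetry alone gives a distribution-free mistake bound for VC classes, even on finite, non-stationary sequences (Theorem \ref{thm:learn}).

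\paragraph{Notation}
The alphabet $\X$ is a standard Borel space. A \emph{process} is a law for $X=(X_1,X_2,\ldots)$ on $\X^\infty$, and $\tau$ is the shift, acting on paths and on laws. Processes invariant under a power of $\tau$ are extended to two-sided time when convenient. For a stationary $\rho$, we write $\rho=\int\mu\,d\pi(\mu)$ for its ergodic decomposition. The norm $\TV{\cdot}$ of a signed measure is half its total mass, so that $\TV{P-Q}$ is the total variation distance.

A \emph{test function} of length $|f|=n\geq0$ is a bounded measurable function $f$ on $\X^n$, and $\rho(f)=\E_\rho f(X_1,\ldots,X_n)$. Test functions multiply by concatenation: $(fg)(x,y)=f(x)g(y)$ has length $|f|+|g|$. The constant function $1$ of length one is written $s$, so that $s^L$ skips $L$ symbols.

\section{Shuffles and Process Decompositions}

A \emph{pattern} is a list of integers $(t;\ell_1,\ldots,\ell_m)$ with $t\geq0$ and $\ell_i\geq1$. Given an order $\sigma\in S_m$, cut the sample path as
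\[
X=U\,W_{\sigma(1)}W_{\sigma(2)}\cdots W_{\sigma(m)}\,V ,
\]
where $U$ has length $t$, the piece $W_i$ has length $\ell_i$, and $V$ is the infinite remainder. Let $\rho^\sigma$ be the law of $(U,W_1,\ldots,W_m,V)$ when $X\sim\rho$. These $m!$ laws live on one space. They describe what is seen by someone who is given the beginning, the end and the labeled pieces, but not $\sigma$.

\begin{definition}\label{def:shuffle}
For $m\geq2$, the \emph{parity coefficient} of $\rho$ is
\[
\delta_m(\rho)=\sup_{\mathrm{patterns}}\TV{\frac{2}{m!}\sum_{\sigma\ \mathrm{even}}\rho^\sigma-\frac{2}{m!}\sum_{\sigma\ \mathrm{odd}}\rho^\sigma}.
\]
We call $\rho$ \emph{$r$-exchangeable} if $\delta_{2r}(\rho)=0$. More generally, a \emph{shuffle identity} of degree $m$ is a non-zero real vector $c=(c_\sigma)_{\sigma\in S_m}$, and $\rho$ \emph{obeys} $c$ if $\sum_\sigma c_\sigma\rho^\sigma=0$ for every pattern.
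\end{definition}

Adjacent transpositions generate all finite permutations, so $1$-exchangeability is exchangeability. Product functions determine measures, so $\rho$ obeys $c$ if and only if
\begin{equation}\label{eq:obey}
\sum_{\sigma}c_\sigma\,\rho\big(u\,h_{\sigma(1)}\cdots h_{\sigma(m)}\,v\big)=0
\end{equation}
for all test functions $u,v,h_1,\ldots,h_m$ with $|h_i|\geq1$. By relabeling the pieces, we always assume $c_{\mathrm{id}}\neq0$.

Two facts connect shuffles with the ergodic decomposition. The first is that violations of an identity in different components cannot cancel.

\begin{lemma}\label{lem:norm}
For every stationary $\rho$, every pattern and every $c$,
\[
\TV{\sum_\sigma c_\sigma\rho^\sigma}=\int\TV{\sum_\sigma c_\sigma\mu^\sigma}d\pi(\mu).
\]
The same holds if finitely many fixed coordinates of $(U,W_1,\ldots,W_m,V)$ are withheld.
\end{lemma}
\textsc{Proof:} The ergodic component is a shift-invariant measurable function of the path \cite{Gray}, hence a function $\mu_V$ of what is shown of $V$. Write $\lambda=\int\lambda_\mu\,d\pi$ for the signed measures in the statement, and let $A$ be the positive set in a Hahn decomposition of $\lambda$. For any event $B$ and any measurable set $G$ of components,
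\[
\int_G\lambda_\mu(B\cap A)\,d\pi=\lambda(B\cap A\cap\{\mu_V\in G\})\geq0,
\]
and the reverse inequality holds with $A^c$ in place of $A$. Letting $B$ range over a countable generating algebra, we see that $(A,A^c)$ is a Hahn decomposition of almost every $\lambda_\mu$. Now integrate $\lambda_\mu(A)-\lambda_\mu(A^c)$. $\Box$

The second is that, within a component, a skip of random length separates what precedes it from what follows.

\begin{lemma}\label{lem:skip}
Let $\mu$ be stationary and ergodic. For each test function $h$ there are numbers $\eta_N(h)\to0$ such that, for all $f$ and all $a\geq0$,
\begin{equation}\label{eq:skip}
\left|\frac1N\sum_{L=1}^N\mu(f s^{a+L}h)-\mu(f)\mu(h)\right|\leq\eta_N(h)\sup|f| .
\end{equation}
If $L_1,\ldots,L_m$ are independent and uniform on $\{1,\ldots,N\}$, then as $N\to\infty$,
\[
\E\,\mu(h_0s^{L_1}h_1\cdots s^{L_m}h_m)\to\prod_{i=0}^m\mu(h_i).
\]
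\end{lemma}
\textsc{Proof:} Let $\eta_N(h)$ be the $L_1(\mu)$ distance from $N^{-1}\sum_{L=1}^Nh\circ\tau^L$ to $\mu(h)$. It tends to zero by the mean ergodic theorem, and stationarity gives (\ref{eq:skip}). For the second claim, apply (\ref{eq:skip}) to the last skip and use induction. $\Box$

We also need two known facts about absolute regularity. Let $\beta_\mu(k)$ be the total variation distance between the joint law of $(X_t)_{t\leq a}$ and $(X_t)_{t\geq a+k}$ and the product of their marginals, maximized over $a$. It decreases to a limit $\beta_\mu(\infty)$, and $\mu$ is \textbf{absolutely regular} if the limit is zero. The \emph{blocking inequality} \cite{Yu} says that the joint law of $j+1$ segments of the path, separated by gaps of at least $k$ sites, is within $j\beta_\mu(k+1)$ of the product of their marginals.

\emph{Berbee's theorem} (\cite{Berbee}; see also \cite{Bradley}) says that if $\mu$ is stationary and ergodic with $\beta_\mu(\infty)<1$, then
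\[
\mu=\frac1p\sum_{a=0}^{p-1}\tau^a\nu
\]
for some $p\geq1$, where the \emph{phases} $\tau^a\nu$ are mutually singular, $\tau^p$-invariant and absolutely regular. In particular, each phase has a trivial tail $\sigma$-field. Conversely, any such $\mu$ has $\beta_\mu(\infty)=1-1/p$. We call these processes \textbf{absolutely regular up to a period}.

\section{Mixtures of Finite-Rank Processes}

For a process $\mu$ and a test function $f$, the formula $\mu_f(g)=\mu(fg)$ defines a signed measure on $\X^\infty$. When $f$ is the indicator of an event, $\mu_f$ is the unnormalized law of what follows that event. The \textbf{rank} of $\mu$ is the dimension of the space $\mathcal{L}_\mu$ spanned by all the $\mu_f$. This space contains $\mu$ and is invariant under each map $\lambda\mapsto\lambda_f$. Processes of finite rank go back to \cite{Gilbert,Heller}. In machine learning they are called observable operator models \cite{Jaeger} or linear predictive state representations \cite{LSS}.

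An HMM with $r$ states, which at each step draws an output and a next state jointly given the current state, has rank at most $r$. Rank one means $\mu_f=\mu(f)\mu$ for all $f$, that is, IID. Every process of rank two is a two-state HMM.\footnote{The non-negative measures in $\mathcal{L}_\mu$ form a closed pointed cone spanning a plane, so the cone is generated by two probability measures $\nu_1,\nu_2$. If $f$ is the indicator of $B\subseteq\X$, then $(\nu_i)_f=\sum_jT_{ij}(B)\nu_j$ with $T_{ij}(B)\geq0$. The measures $T_{ij}$ are the transition kernel of the HMM.} From rank three on there are also processes which are not HMMs of any finite size \cite{Jaeger}.

A shuffle identity can be read as the non-commutative polynomial $\sum_\sigma c_\sigma z_{\sigma(1)}\cdots z_{\sigma(m)}$. Let $r(c)\geq0$ be the largest $r$ such that this polynomial vanishes on all real $r\times r$ matrices. It then vanishes on smaller matrices too. We have $r(c)\leq m/2$, because the first $m$ of the matrix units $E_{11},E_{12},E_{22},E_{23},\ldots$ have a non-zero product in only one order. The Amitsur--Levitzki theorem \cite{AL} states that
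\[
\sum_{\sigma\in S_{2r}}\sgn(\sigma)\,z_{\sigma(1)}\cdots z_{\sigma(2r)}=0
\]
for all $r\times r$ matrices. So $r(c)=r$ for the identity that defines $r$-exchangeability.

\begin{theorem}\label{thm:rank}
A stationary process obeys a shuffle identity $c$ if and only if almost all of its ergodic components have rank at most $r(c)$. In particular, it is $r$-exchangeable if and only if it is a mixture of ergodic processes of rank at most $r$.
\end{theorem}

The plan of the proof is that of Kaplansky's theorem on primitive rings with a polynomial identity \cite{Kaplansky}, namely to find matrix units inside the algebra. Here they are supplied by the ergodic theorem.

\textsc{Proof:} If $\mu$ has rank at least $n$, there are linearly independent $\mu_{f_1},\ldots,\mu_{f_n}$. Test functions separate measures, and can be padded on the right to a common length, so there are $g_1,\ldots,g_n$ with
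\begin{equation}\label{eq:dual}
\mu(f_ig_j)=\begin{cases}1&i=j,\\0&i\neq j.\end{cases}
\end{equation}

``If'': Let $\mu$ have rank exactly $n\leq r(c)$. Expanding $\mu_f$ in the basis $\mu_{f_i}$ gives
\begin{equation}\label{eq:expand}
\mu(fg)=\sum_{i=1}^n\mu(fg_i)\,\mu(f_ig).
\end{equation}
Hence the matrices $M(h)=[\mu(f_ihg_j)]_{i,j}$ satisfy $M(hh')=M(h)M(h')$, and $\mu(uhv)=\sum_{i,j}\mu(ug_i)M(h)_{ij}\,\mu(f_jv)$. The polynomial $c$ vanishes at $M(h_1),\ldots,M(h_m)$, which gives (\ref{eq:obey}) for $\mu$. That equation is linear in the process, so it passes to mixtures. This direction does not use stationarity.

``Only if'': There are countably many patterns, so by Lemma \ref{lem:norm} almost every component $\mu$ obeys $c$. Fix such a $\mu$, of rank at least $n$, and take $f_i,g_j$ as in (\ref{eq:dual}). Given indices $a,b,i_1,j_1,\ldots,i_m,j_m$ in $\{1,\ldots,n\}$, put
\[
u=f_a,\qquad h_l=g_{i_l}\,s^{L_l}f_{j_l},\qquad v=g_b ,
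\]
with the $L_l$ independent and uniform on $\{1,\ldots,N\}$. Then
\[
u\,h_{\sigma(1)}\cdots h_{\sigma(m)}\,v=(f_ag_{i_{\sigma(1)}})\,s^{L_{\sigma(1)}}\,(f_{j_{\sigma(1)}}g_{i_{\sigma(2)}})\,s^{L_{\sigma(2)}}\cdots s^{L_{\sigma(m)}}\,(f_{j_{\sigma(m)}}g_b).
\]
Apply $\mu$, average over the $L_l$, and let $N\to\infty$. By Lemma \ref{lem:skip} and (\ref{eq:dual}), the limit is $1$ if the two indices agree within every bracket, and $0$ otherwise. This is the $(a,b)$ entry of
\[
E_{i_{\sigma(1)}j_{\sigma(1)}}\cdots E_{i_{\sigma(m)}j_{\sigma(m)}} .
\]
So (\ref{eq:obey}) shows that $c$ vanishes on every $m$-tuple of $n\times n$ matrix units. Being multilinear, it vanishes on all $n\times n$ matrices, and $n\leq r(c)$. $\Box$

\begin{corollary}
A stationary process is a mixture of two-state HMMs if and only if $\delta_4(\rho)=0$.
\end{corollary}

Theorem \ref{thm:rank} is also a classification. On stationary processes, any non-empty collection of shuffle identities is either unsatisfiable or equivalent to $r$-exchangeability, with $r$ the least of the $r(c)$. The levels are distinct, since the stationary deterministic cycle through $r$ symbols has rank $r$. That cycle is an $r$-state HMM, so an identity obeyed by all $r$-state HMMs is obeyed by all processes of rank $r$. The passage from HMMs to finite rank is therefore forced.

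Exchangeable sequences are automatically stationary, but this fails at the second level. The process which emits $0^n111\cdots$ with probability $(1-q)q^n$ is a two-state HMM for every $q\in(0,1)$. Comparing coefficients of $q^n$ in (\ref{eq:obey}) shows that each single sequence $0^n111\cdots$ is $2$-exchangeable. It has rank $n+1$, and it is not a mixture of anything else. The next theorem says that such a transient is all that can go wrong.

\begin{theorem}\label{thm:nonstat}
Let $\rho$ be any process obeying a shuffle identity $c$. There is a mixture $\rho^*$ of processes of rank at most $r(c)$, each invariant under some power of the shift, and a coupling of $X\sim\rho$ with $X^*\sim\rho^*$ under which, almost surely, $X_t=X^*_t$ for all large $t$.
\end{theorem}
\textsc{Proof:} Identify $\X$ with a Borel subset of the Cantor set, and use the Cantor set as the alphabet. By compactness, $N^{-1}\sum_{L=1}^N\tau^L\rho$ converges weakly to a stationary process $\bar\rho$ along some infinite set $\mathcal{N}$ of integers $N$. Each $\tau^L\rho$ obeys $c$, and (\ref{eq:obey}) for continuous test functions passes to the limit. So $\bar\rho$ obeys $c$, and by Theorem \ref{thm:rank} almost all its components have rank at most $r(c)$.

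The main step is to show that $\bar\rho$ dominates $\rho$ on the tail $\sigma$-field, the condition studied in \cite{GrayKieffer}. Let $T$ be a tail event with $\bar\rho(T)=0$, and fix $\epsilon>0$. For each $n$ we can write $T=\tau^{-n}T_n$ with $\bar\rho(T_n)=0$. Thus every shift of the restriction of $\rho$ to $T$ is singular to $\bar\rho$. Starting from $n_1=0$, make the following choices for $i=1,\ldots,m$.
\begin{enumerate}
\item By singularity, choose a continuous $\{0,1\}$-valued test function $y_i$ with $\bar\rho(y_i)<\epsilon$ and $\rho(T\cap\{y_i(\tau^nX)=0\})<\epsilon$ for all $0\leq n\leq n_i$.
\item By weak convergence, choose $N_i\in\mathcal{N}$ such that $N_i^{-1}\sum_{L=1}^{N_i}\rho(s^{a+L}y_j)<\epsilon$ for all $j<i$ and all $0\leq a\leq n_i+|y_i|$.
\item Set $n_{i+1}=n_i+|y_i|+N_i$.
\end{enumerate}
Let $h_i=y_is^{L_i}$, where the $L_i$ are independent and $L_i$ is uniform on $\{1,\ldots,N_i\}$. In the product $h_1\cdots h_m$, at most $n_i$ symbols precede $y_i$, so
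\[
\rho(h_1\cdots h_m)\geq\rho(T)-m\epsilon .
\]
In any other order, some $h_j$ is preceded by a factor of larger index. Let $i$ be the largest index preceding it. The number of symbols before $y_j$ is then $a+L_i$, where $a\leq n_i+|y_i|$ is independent of $L_i$. Therefore $\E\,\rho(h_{\sigma(1)}\cdots h_{\sigma(m)})\leq\epsilon$. Now (\ref{eq:obey}) gives
\[
|c_{\mathrm{id}}|\,(\rho(T)-m\epsilon)\leq\epsilon\sum_\sigma|c_\sigma| ,
\]
and letting $\epsilon\to0$ shows that $\rho(T)=0$.

Let $\phi$ be the density of $\rho$ with respect to $\bar\rho$ on the tail $\sigma$-field, and set $\rho^*=\phi\bar\rho$. Two laws which agree on the tail $\sigma$-field can be coupled to coincide eventually \cite{Goldstein,Thorisson}. It remains to examine $\phi\mu$ for a finite-rank component $\mu$ of $\bar\rho$.

By (\ref{eq:expand}), the joint law of the past and future of $\mu$ is a finite sum of product measures. Each factor has a bounded density with respect to the corresponding marginal. So $\beta_\mu(1)<1$, and Berbee's theorem applies. The phases have trivial tails, so $\phi\mu$ is a non-negative combination of phases. Given a phase $\nu$, mutual singularity provides indicator test functions $f$, of length divisible by $p$, whose expectation tends to $1$ under $\nu$ and to $0$ under the other phases. Then $p\mu_f\to\nu$ in total variation, so $\nu$ lies in the finite-dimensional space $\mathcal{L}_\mu$. Hence $\phi\mu\in\mathcal{L}_\mu$, and by invariance of $\mathcal{L}_\mu$ its normalization has rank at most $r(c)$.

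Finally, $\rho^*$ gives probability one to the tail event that all late symbols lie in $\X$. So do almost all the processes in the mixture, and by $\tau^p$-invariance these are carried by $\X^\infty$. $\Box$

\section{Mixtures of Absolutely Regular Processes}

As \cite{SK} point out, the $\beta$ coefficients of a mixture say little about those of its components: they are identically $1$ whenever $\pi$ has no atoms. By Lemma \ref{lem:norm}, the parity coefficients do not suffer from this defect.

There are two ways to relax exchangeability towards absolute regularity. One is to keep two pieces and hide the joints. Let $\delta_{2,k}(\rho)$ be defined like $\delta_2(\rho)$, but with the first $k$ symbols of each of $W_1$, $W_2$ and $V$ withheld (a shorter piece is withheld entirely). The other is to hide nothing and let the number of pieces grow. The second involves no gap between past and future, yet it also leads to absolute regularity.

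\begin{theorem}\label{thm:mar}
Let $\rho$ be stationary.
\begin{enumerate}
\item[(a)] For every $k\geq0$,
\[
\int\beta_\mu(k+1)\,d\pi(\mu)\;\leq\;\delta_{2,k}(\rho)\;\leq\;6\int\beta_\mu(k+1)\,d\pi(\mu).
\]
So $\rho$ is a mixture of stationary absolutely regular processes if and only if $\delta_{2,k}(\rho)\to0$.
\item[(b)] If $\X$ is countable, then $\delta_m(\rho)$ is non-increasing in $m$, and
\[
\lim_{m\to\infty}\delta_m(\rho)=\pi\{\mu:\ \mu\text{ is not absolutely regular up to a period}\}.
\]
\end{enumerate}
\end{theorem}

For an ergodic process, (b) is a zero-one law: either $\delta_m=1$ for all $m$, or $\delta_m\to0$. Countability cannot be dropped. If the $\xi_t$ are IID and uniform on $[0,1]$, then $X_t=(\xi_t,\xi_{t+1})$ is absolutely regular, but its pieces fit together in only one way. The link between absolute regularity and absolute continuity of the joint law of past and future, which underlies Step 2 below, goes back to Ledrappier \cite{Ledrappier}.

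\textsc{Proof:} \emph{Lower bounds.} Use the random pattern with $t=N$ and with $\ell_1,\ldots,\ell_m$ independent and uniform on $\{N+1,\ldots,2N\}$. By Lemma \ref{lem:norm} and Fatou's lemma, it suffices to bound from below, for each ergodic $\mu$, the lower limit as $N\to\infty$ of the expected distance between the even and odd laws.

Fix $\mu$, $k$ and $\epsilon>0$. There are $j$ and a finite union of rectangles $S\subseteq\X^j\times\X^j$ with the following property. The blocks $(X_{-j+1},\ldots,X_0)$ and $(X_{k+1},\ldots,X_{k+j})$ form a pair in $S$ with probability $a_1$, independent copies of them do so with probability $a_0$, and
\[
a_1-a_0\geq\beta_\mu(k+1)-\epsilon .
\]
Say that a piece $B$ \emph{fits after} $A$ if the last $j$ symbols of $A$, and symbols $k+1,\ldots,k+j$ of $B$, form a pair in $S$. For large $N$, this has probability $a_1$ if $B$ immediately follows $A$. For any other ordered pair of distinct pieces, the distance between the two windows is a constant plus a non-empty sum of the $\ell_i$. By (\ref{eq:skip}), the probability of a fit, averaged over the pattern, then tends to $a_0$.

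For (a), test whether $W_1$ fits after $U$. The two orders give the limiting probabilities $a_1$ and $a_0$, which proves the lower bound. For (b), take $k=0$ and let $\beta_\mu(\infty)=1$, so that $a_1\geq1-\epsilon$ and $a_0\leq\epsilon$. Under every order, with probability at least $1-m^2\epsilon-o(1)$, the pairs of pieces that fit are exactly the true neighbors, and they reveal the order. The expected distance between the even and odd laws therefore tends to $1$. Thus $\delta_m(\rho)\geq\pi\{\beta_\mu(\infty)=1\}$ for every $m$.

\emph{Upper bound in (a).} Under either order, the blocking inequality puts the law of what is shown within $3\beta_\mu(k+1)$ of the product of its four marginals. By stationarity this product is the same for both orders. Now integrate over $\pi$.

\emph{Upper bound in (b).} We have $\delta_m(\rho)\leq\int\delta_m(\mu)\,d\pi$, and $\delta_m$ is convex in the process. By Berbee's theorem and dominated convergence, it is enough to show that $\delta_m(\nu)\to0$ when $\nu$ is absolutely regular and $\tau^p$-invariant. The idea is to find many nearly independent transpositions, each of which has a fixed chance of going unnoticed.

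\emph{Step 1: long pieces suffice.} Let $\delta_M^{(L)}$ be the supremum in Definition \ref{def:shuffle} restricted to patterns with all $\ell_i\geq L$. We claim that, for any process,
\[
\delta_m\leq\delta_M^{(L)}\qquad\text{if $L$ is odd and }m\geq ML .
\]
Given an order of $m$ pieces, bundle its first $ML$ pieces into $M$ runs of $L$, and attach the rest to $V$. Permuting the runs yields $M!$ orders, and these classes partition $S_m$. As $L$ is odd, transposing two runs reverses the sign. So the signed sum over a class is, up to sign and a regrouping of coordinates, the signed sum for a pattern of $M$ pieces of length at least $L$. The triangle inequality proves the claim. Taking $L=1$ shows that $\delta_m$ is non-increasing.

\emph{Step 2: futures can be exchanged.} Let $\Lambda_a$ be the joint law under $\nu$ of the past $Y=(X_t)_{t\leq a}$ and the future $Z=(X_t)_{t>a}$. It depends only on $a$ modulo $p$. For independent copies $(Y,Z)$ and $(Y',Z')$, let $\Xi_a$ be the law of $(Y,Z,Y',Z')$ and $\Xi'_a$ the law of $(Y,Z',Y',Z)$. We claim that $\Xi_a$ and $\Xi_a'$ are not mutually singular.

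Choose $k_0$ with $\beta_\nu(k_0+1)<1$. Let $P$ be the law of $Y$. Let $R$ be the law of $Z$ after its first $k_0$ symbols are replaced by an independent draw from a distribution with full support on $\X^{k_0}$. Suppose a $P\otimes R$-null set carried $\Lambda_a$. Deleting those $k_0$ symbols would send it to a countable union of null sections, and would give $\beta_\nu(k_0+1)=1$. Hence $\Lambda_a\geq\kappa\cdot(P\otimes R)$ for a function $\kappa\geq0$ which is positive on a set $G$ of measure $\gamma>0$.

The laws $\Xi_a$ and $\Xi'_a$ dominate the measures with densities $\kappa(y,z)\kappa(y',z')$ and $\kappa(y,z')\kappa(y',z)$, respectively. Both densities are positive when all four pairs lie in $G$. By two applications of the Cauchy--Schwarz inequality, that set has measure at least $\gamma^4$. This proves the claim, and consequently
\[
\theta=\max_{a,b}\TV{\Xi_a\otimes\Xi_b-\Xi_a'\otimes\Xi_b'}<1 .
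\]

\emph{Step 3: grouping the orders.} Fix $J$ and let $M=2(p^2+1)J$. An order places the $M$ pieces in $M$ successive slots. The \emph{type} of a slot is the pair of times, modulo $p$, of the cuts at its two ends. Divide the slots into $J$ consecutive groups of $2(p^2+1)$. In each group, two of the $p^2+1$ even-numbered slots have the same type. Select the lexicographically first such pair.

The pieces in a selected pair have congruent lengths, so transposing them changes the type of no slot, and hence changes no selection. The $J$ transpositions therefore partition $S_M$ into classes of $2^J$ orders. Within a class, each piece always occupies a slot of the same type.

\emph{Step 4: separating the joints.} Fix $\epsilon>0$ and choose $k$ with $M\beta_\nu(k+1)\leq\epsilon$. Consider the conditional law of $k$ consecutive symbols given the $n$ symbols on either side. Since $\X^k$ is countable, martingale convergence shows that it tends, in expected total variation, to their conditional law given all other symbols. Choose $n$ so that this expected distance is at most $\epsilon/M$ at each of the $p$ offsets. Then choose an odd $L\geq2n+k$.

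Take a pattern with all $\ell_i\geq L$. In each piece fix a \emph{hole} of $k$ sites, with at least $n$ sites of the piece on either side. Deleting the holes splits each piece into two halves. It splits the path into $M+1$ segments, each straddling one cut. Let $\Pi^\sigma$ be the law under which these segments are independent and have their true marginals. By the blocking inequality, it is within $\epsilon$ of their true joint law.

Let $F$ be the Markov kernel that refills each hole from its conditional law given its $2n$ neighbors. By Step 3, $F$ is the same for all orders in a class. Resampling a single hole in this way moves $\nu^\sigma$ by at most $\epsilon/M$. Markov kernels are contractions, so resampling all the holes moves it by at most $\epsilon$. Hence
\[
\TV{\nu^\sigma-F\Pi^\sigma}\leq2\epsilon .
\]

\emph{Step 5: multiplying the errors of detection.} The transposition in group $g$ affects only the four segments that meet the two selected pieces. Distinct even-numbered slots meet distinct segments. So the signed sum over a class factors as
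\[
\sum_{\sigma\in\text{class}}\sgn(\sigma)\,\Pi^\sigma=\pm\,\Pi_0\otimes\bigotimes_{g=1}^J(\Pi_g-\Pi_g').
\]
Here $\Pi_0$ is the law of the unaffected segments, and $\Pi_g,\Pi'_g$ are the laws of the eight parts making up the four segments of group $g$, before and after the transposition.

If the selected slots have type $(a,b)$, the transposition exchanges the futures at two cuts of phase $a$, and at two cuts of phase $b$. Thus $\Pi_g$ and $\Pi_g'$ are the images of $\Xi_a\otimes\Xi_b$ and $\Xi_a'\otimes\Xi_b'$ under one map, which truncates each past and future to the length of the corresponding part. It follows that $\TV{\Pi_g-\Pi'_g}\leq\theta$, and the displayed measure has total mass at most $(2\theta)^J$. Apply $F$ and sum over the $M!/2^J$ classes to get
\[
\delta_M^{(L)}(\nu)\leq\theta^J+4\epsilon .
\]
By Step 1, the same bound holds for $\delta_m(\nu)$ once $m\geq ML$. Since $J$ and $\epsilon$ were arbitrary, $\delta_m(\nu)\to0$. $\Box$

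\section{Predictive PAC}

Two targets have been proposed for learning from a mixture. Shalizi and Kontorovich \cite{SK} use the long-run risk, that is, the expectation given the invariant $\sigma$-field $\mathcal{I}$. Pestov \cite{Pestov}, working with exchangeable inputs, uses the risk at the next step. We take function classes to be countable, to avoid questions of measurability.

For the first target, Theorem \ref{thm:mar} replaces a mixing rate shared by all components with a single coefficient of the mixture itself.

\begin{corollary}
Let $\rho$ be stationary, let $\mathcal{F}$ be a class of binary functions of VC dimension $d$, and let $n=j(k+1)$. Then, with $C$ an absolute constant,
\[
\E_\rho\sup_{f\in\mathcal{F}}\left|\frac1n\sum_{t=1}^nf(X_t)-\E_\rho[f(X_1)\mid\mathcal{I}]\right|\leq C\sqrt{d/j}+j\,\delta_{2,k}(\rho).
\]
\end{corollary}
\textsc{Proof:} Split the times into $k+1$ arithmetic progressions of length $j$. Under a component $\mu$, each subsample is within $j\beta_\mu(k+1)$ of an IID sample, for which the expected supremum is at most $C\sqrt{d/j}$ \cite{BBL}. Average over the progressions and over $\pi$, and apply Theorem \ref{thm:mar}(a). $\Box$

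No distribution-free rate for this target follows from $r$-exchangeability when $r\geq2$, since a two-state chain can switch arbitrarily rarely. For the second target, however, symmetry is enough. The reason is a finite counterpart of Theorem \ref{thm:rank}, in the form of a domination by an exchangeable law. (Dominations of a similar kind are used for permutation-invariant states in \cite{CKR}.) We say that a finite sequence $X_1,\ldots,X_n$ obeys $c$ if (\ref{eq:obey}) holds whenever the total length is at most $n$.

\begin{lemma}\label{lem:finite}
Let $X_1,\ldots,X_n$ obey a shuffle identity of degree $m$. For $t_1<\cdots<t_k\leq n$, let $P$ be the law of $(X_{t_1},\ldots,X_{t_k})$, and let $\bar P$ be its average over all permutations of the coordinates. Then $P\leq m^{4k}\bar P$.
\end{lemma}
\textsc{Proof:} Introduce non-commuting variables $x_1,\ldots,x_k$ for the chosen times, and one spacer variable for each non-empty stretch between successive chosen times. There are $q\leq2k$ variables in all; order them in any way. Consider the span of the $q!$ monomials that use each variable once. Let $\mathcal{A}$ be the space of linear functionals on it that vanish on every expression $\sum_\sigma c_\sigma\,u\,w_{\sigma(1)}\cdots w_{\sigma(m)}$, where $u$ and the $w_i$ are monomials and the $w_i$ are non-empty.

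Regev's theorem, with Latyshev's proof \cite{Regev,Latyshev}, gives $\dim\mathcal{A}\leq m^{2q}$. We recall the argument. A monomial with a decreasing subsequence of length $m$ can be written $uw_1\cdots w_m$ with the first letters of the $w_i$ decreasing. Since $c_{\mathrm{id}}\neq0$, the value of a functional there is determined by its values on lexicographically smaller monomials. Every other monomial splits into fewer than $m$ increasing subsequences, and so is determined by a coloring of its positions and a coloring of its variables.

Restrict the functionals in $\mathcal{A}$ to the $k!$ monomials that keep the spacers in their original places and permute the $x_i$. This gives a subspace of $\mathbb{R}^{S_k}$ of dimension $D\leq m^{4k}$, invariant under renaming the $x_i$. The orthogonal projection $Q$ onto it commutes with renaming, so every diagonal entry of $Q$ equals $D/k!$. As $Q$ is positive semidefinite, all its entries are at most $D/k!$ in absolute value.

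Now substitute a test function $f_i$ of length one for each $x_i$, and the appropriate power of $s$ for each spacer. Prefix $s^{t_1-1}$ and take the expectation. By (\ref{eq:obey}), this defines a functional in $\mathcal{A}$. Its restriction is fixed by $Q$, so
\[
\E\prod_{i=1}^kf_i(X_{t_i})=\sum_{\sigma\in S_k}Q_{\mathrm{id},\sigma}\;\E\prod_{i=1}^kf_{\sigma(i)}(X_{t_i}).
\]
The coefficients do not depend on the $f_i$. So $P$ is a linear combination of its $k!$ coordinate permutations with coefficients at most $D/k!$, and $P\leq D\bar P$. $\Box$

\begin{theorem}\label{thm:learn}
Let $\mathcal{H}$ have VC dimension $d\geq1$. There is a learner, depending only on $\mathcal{H}$, which predicts $h(X_t)$ from $X_t$ and the earlier labeled examples, with the following guarantee. For every $h\in\mathcal{H}$ and every sequence $X_1,\ldots,X_n$ obeying some shuffle identity of degree $m$, its expected number of mistakes is at most $6m^2\sqrt{dn}$.
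\end{theorem}
\textsc{Proof:} The one-inclusion rule of \cite{HLW} ignores the order of its training set. On any finite sample labeled by a member of $\mathcal{H}$, at most $d$ of its leave-one-out predictions are wrong. Our learner applies this rule, but trains it only on the examples where it has already made a mistake.

Let $B\subseteq\X^k$ consist of the sequences on which the rule errs at every step when trained on the preceding steps. Of the $k!$ orderings of any $k$ points, at most $d^k$ lie in $B$: there are at most $d$ choices for the last point, then at most $d$ for the one before, and so on. Hence $B$ has probability at most $d^k/k!$ under any exchangeable law.

If the learner makes at least $k$ mistakes, the inputs at its first $k$ mistakes form a sequence in $B$. By Lemma \ref{lem:finite} and a union bound over their times, this has probability at most
\[
\binom nk m^{4k}\frac{d^k}{k!}\leq\left(\frac{e^2m^4dn}{k^2}\right)^k .
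\]
This is at most $4^{-k}$ once $k\geq2em^2\sqrt{dn}$. Summing over $k$ bounds the expected number of mistakes by $2em^2\sqrt{dn}+1/3$. $\Box$

So the average next-step error on $r$-exchangeable inputs is at most $24r^2\sqrt{d/n}$. Finite VC dimension is also necessary, since IID inputs are included. For inputs known to come from an HMM, mistake bounds of order $\sqrt n$, up to logarithms, already follow from the theory of smoothed online learning \cite{BRS}. Theorem \ref{thm:learn} assumes no latent model, no stationarity, and no extension of the sample to an infinite sequence.

\section{Discussion and future work}

One sequence of coefficients now describes a range of decompositions. A stationary process is a mixture of IID processes when $\delta_2=0$, of two-state HMMs when $\delta_4=0$, and of processes of rank at most $r$ when $\delta_{2r}=0$. On a countable alphabet, its components are absolutely regular up to a period when $\delta_m\to0$. This answers the question of \cite{SK} for these kinds of process in de Finetti's own terms, by a symmetry of the observable law.

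Several quantitative questions remain. We do not know how closely a small value of $\delta_{2r}$ forces the joint law of past and future to approach rank $r$ in total variation, or how the decay of $\delta_m$ reflects the mixing rates of the components. Nor do we know whether the $\sqrt n$ in Theorem \ref{thm:learn} is needed; for exchangeable inputs, $O(d\log n)$ mistakes suffice \cite{HLW}. Finally, our arguments rely on the linear order of time, and it would be interesting to know what replaces shuffles for random fields and exchangeable arrays.

\end{document}
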